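# Competitive Bandwidth Allocation in HetNets: A Short Proof of the Equilibrium Theorem under Small-cell Spectrum Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator may require competing wireless service providers (SPs) to reserve part of their spectrum for small-cells. Chen, Berry, Honig and Subramanian modeled this as a bandwidth allocation game with market-clearing prices, a common $\alpha$-fair utility ($0<\alpha<1$), and a common small-cell rate gain greater than one. For two SPs, they showed that the game has a unique pure Nash equilibrium and that the requirement never reduces total small-cell bandwidth. We give a short, self-contained proof of this theorem. An SP's bandwidth budget turns its first-order condition into a formula for its share of the macro-cell market, and this formula is monotone by inspection. The theorem then follows from the intermediate value theorem. The proof applies unchanged to any number of SPs and also yields the known bound on the loss of social welfare.

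## I. Introduction

In a heterogeneous network (HetNet), a service provider (SP) divides its spectrum between macro-cells, which reach all users, and small-cells, which carry more traffic but serve only stationary users. Power limits, such as those in the 3.5 GHz band, can confine some of this spectrum to small-cells. Under competition, the effect of such a rule is not obvious. When one SP is forced to add small-cell bandwidth, a rival may respond by moving its own bandwidth to macro-cells.

Chen, Berry, Honig and Subramanian [1, Theorem 2] settled the question for two SPs, in the model recalled in Section II. The constrained game has a unique Nash equilibrium, and its total small-cell bandwidth is at least that of the unconstrained game. For existence and uniqueness, their proof combines Rosen's theory of concave games [4] with a negative-definiteness result from [3]. For the comparison of totals, it takes the unconstrained equilibrium from [3] and gives a separate argument by contradiction on the signs of the two marginal revenues.

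This paper obtains all three conclusions from one identity. The proof needs no fixed-point theorem, matrix or second derivative, and it does not enumerate which constraints bind.

### A. Contributions

The results assume market-clearing prices, a common $\alpha$-fair utility with $0<\alpha<1$, and a common small-cell rate gain $\lambda_S>1$. Equilibria are in pure strategies.

1. *An elementary proof of the equilibrium theorem:* We prove [1, Theorem 2] for any number of SPs by reducing it to one monotone scalar equation. The proof covers idle bandwidth, boundary allocations, and allocations in which macro-cells also serve stationary users. It also derives the unconstrained equilibrium.

2. *Equilibrium structure and social welfare:* A few more lines give [1, Propositions 1 and 2] and the welfare bound of [1, Theorem 5]. They also show that tightening any one constraint never lowers total small-cell bandwidth.

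### B. Related Work

The competitive model was developed in [3]. Spectrum constraints were added in [2] and in its extended version [1]. Both give the proof outlined above, which is the only earlier proof of the theorem that we know of. Our description of [3] follows these two papers. The investment problem also studied in [1] is not considered here.

Reducing a Cournot game to an equation in aggregate output goes back to Selten [5] and to Szidarovszky and Yakowitz [6]. We use the version of Cornes and Hartley [7], in which decreasing *share functions* must sum to one. What we add is an explicit share function for the present game, whose two markets are linked by each SP's budget.

Related games in which fixed resources are divided among markets appear in [8] and [9]. Zhang and Ghanem [8] treat firms of equal capacity and characterize the equilibrium through a potential function. Sonin, Gaitsgori and Malinovsky [9] allow unequal budgets with a different payoff, and prove uniqueness by Rosen's method. When every player uses every market, they also obtain a scalar equation and recover individual allocations by summing first-order conditions against the budgets. Our use of the budget is analogous to that last step.

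Section II defines the game. Section III states the equilibrium results, Section IV treats social welfare, and Section V concludes. The proofs are in the appendices.

## II. System Model

The model is that of [1, Sections II and III].

### A. SPs

There are $N\ge1$ SPs. SP $i$ holds bandwidth $B_i>0$, measured in units such that
$$\sum_i B_i=1 .$$
It assigns $x_i\ge0$ to small-cells and $y_i\ge0$ to macro-cells, with $x_i+y_i\le B_i$. These supply rates $\lambda_SR_0x_i$ and $R_0y_i$, where $R_0>0$. The gain satisfies $\lambda_S>1$, a standing assumption of the model that is stated explicitly in [2, Section II-A]. Write $X=\sum_i x_i$ and $Y=\sum_i y_i$.

### B. Users

Mobile users, of mass $N_m>0$, can use only macro-cells and have priority there. Fixed users, of mass $N_f>0$, can use either tier and prefer the cheaper one. Every user has utility $u(r)=r^{1-\alpha}/(1-\alpha)$ with $0<\alpha<1$, and so demands rate $r$ when the price is $r^{-\alpha}$.

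### C. Small-cell Spectrum Restrictions

The regulator requires $x_i\ge B_{i,S}^0$, where $0\le B_{i,S}^0\le B_i$. The most that SP $i$ can assign to macro-cells is therefore
$$m_i=B_i-B_{i,S}^0 .$$
The unconstrained game is the case in which every $B_{i,S}^0$ is zero.

### D. Prices and the Bandwidth Game

As in [1, Section III-B], the SPs choose their allocations simultaneously, and the payoff $S_i$ of SP $i$ is its revenue at market-clearing prices. A tier with no bandwidth earns nothing. Define
$$\theta=\frac{N_f\lambda_S^{1/\alpha-1}}{N_f\lambda_S^{1/\alpha-1}+N_m}.$$
The market clears in one of two ways.

*Separate service.* If $\lambda_SX/N_f\ge Y/N_m$, all fixed users choose small-cells. The small-cell price is $(\lambda_SR_0X/N_f)^{-\alpha}$ and the macro-cell price is $(R_0Y/N_m)^{-\alpha}$. Measuring revenue in units of $R_0^{1-\alpha}(N_f\lambda_S^{1/\alpha-1}+N_m)^\alpha$, we get
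$$S_i=p\,x_i+q\,y_i,\qquad p=\Big(\frac{\theta}{X}\Big)^{\alpha},\qquad q=\Big(\frac{1-\theta}{Y}\Big)^{\alpha}. \tag{1}$$

*Mixed service.* If $\lambda_SX/N_f\le Y/N_m$, fixed users spill over into macro-cells until every user receives rate $R_0(\lambda_SX+Y)/(N_f+N_m)$. There is then a single price, and for a constant $c>0$,
$$S_i=c\,(\lambda_Sx_i+y_i)(\lambda_SX+Y)^{-\alpha}. \tag{2}$$

On the common boundary the prices agree, and hence so do (1) and (2).

## III. Equilibrium under Small-Cell Spectrum Restrictions

The case $N=2$ of the following result is [1, Theorem 2].

**Theorem 1.** *Let $N\ge1$, $0<\alpha<1$, $\lambda_S>1$, and $0\le B_{i,S}^0\le B_i$ for all $i$. The bandwidth game of Section II has exactly one pure Nash equilibrium. Without constraints, it is $x_i=\theta B_i$, $y_i=(1-\theta)B_i$. With constraints, it satisfies $X\ge\theta$, so total small-cell bandwidth is at least its unconstrained value.* (Proved in Appendix A.)

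The idea is as follows. Under separate service, the marginal revenues of SP $i$ in the two tiers are $(p/X)(X-\alpha x_i)$ and $(q/Y)(Y-\alpha y_i)$. When all bandwidth is used, the factors that depend on $i$ have a constant sum:
$$(X-\alpha x_i)+(Y-\alpha y_i)=1-\alpha B_i. \tag{3}$$
Equating the two marginal revenues therefore gives the macro-cell share $y_i/Y$ in terms of $B_i$ and one function of $Y$ that is common to all SPs. The regulator caps this share at $m_i/Y$. On the range where equilibria can lie, both the desired share and the cap decrease with $Y$, so the shares can sum to one only once.

The same calculation shows how the equilibrium depends on the constraints. Call the constraint of SP $i$ *violated* if the unconstrained equilibrium fails it, that is, if $B_{i,S}^0>\theta B_i$.

**Proposition 1.** *Under the assumptions of Theorem 1:*

1. *The equilibrium total $X$ is nondecreasing in each $B_{i,S}^0$.*
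2. *If no constraint is violated, the equilibrium is the unconstrained one.*
3. *Otherwise $X>\theta$, and at least one SP with a violated constraint chooses exactly $x_i=B_{i,S}^0$.*

(Proved in Appendix B.)

For two SPs, part 3 gives the equilibrium types listed in [1, Propositions 1 and 2].

## IV. Social Welfare Analysis

Social welfare is the total utility of the users. Let $\mathrm{SW}_{\mathrm w}$ and $\mathrm{SW}_{\mathrm{wo}}$ be its equilibrium values with and without constraints. The next statement contains [1, Theorem 5].

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\theta^\alpha\le \frac{\mathrm{SW}_{\mathrm w}}{\mathrm{SW}_{\mathrm{wo}}}\le1 .$$
*The upper bound is attained if and only if no constraint is violated. The lower bound is attained if and only if $B_{i,S}^0=B_i$ for all $i$.* (Proved in Appendix C.)

In particular, the worst-case ratio does not depend on the number of SPs or on how spectrum is distributed among them.

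## V. Conclusions

In this game, existence, uniqueness and the comparison of small-cell totals all follow from one monotone equation for macro-cell shares, whatever the number of SPs. The equilibrium can thus be computed by bisection. The argument relies on a common utility exponent and a common small-cell gain. It does not cover the investment game of [1], in which the gains may differ between SPs.

## Appendix A: Proof of Theorem 1

**Step 1: Shape of the revenue.** Each term of (1) and (2) is a positive multiple of $z(z+a)^{-\alpha}$, where $z$ is the SP's own supply and $a\ge0$ is that of its rivals. This function is continuous, strictly increasing and concave on $z\ge0$, since its derivative
$$(z+a)^{-\alpha}\Big(1-\frac{\alpha z}{z+a}\Big)$$
is positive and decreasing for $z>0$.

Thus $S_i$ strictly increases with $x_i$, and leaving bandwidth idle is strictly dominated. We may therefore take SP $i$ to choose $y_i\in[0,m_i]$, with $x_i=B_i-y_i$ and $X=1-Y$. Service is then separate for $Y\le\bar Y:=N_m/(N_m+N_f/\lambda_S)$. Put $Y^*=1-\theta$. Since $\lambda_S>1$, we have $Y^*<\bar Y<1$.

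As a function of $y_i$, the revenue $S_i$ is continuous, and it is concave while $Y\le\bar Y$. It is strictly decreasing once $Y\ge\bar Y$, because $\lambda_Sx_i+y_i$ falls as $y_i$ rises. Hence a profile with $0<Y<\bar Y$ is an equilibrium if and only if every SP satisfies its first-order condition on $[0,m_i]$.

If every $m_i$ is zero, the only remaining profile has $X=1$, and it is the unique equilibrium. Assume from now on that some $m_i>0$. Then $Y=0$ is not an equilibrium, since there such an SP has infinite marginal revenue in macro-cells and finite marginal revenue in small-cells.

**Step 2: The share function.** For $0<Y\le\bar Y$, define
$$H(Y)=Y+\frac{q}{p}X=1+X\Big(\frac qp-1\Big),\qquad g_i(Y)=\frac1\alpha\Big(1-\frac{1-\alpha B_i}{H(Y)}\Big).$$
Differentiate (1), from the left if $Y=\bar Y$, and apply (3):
$$
\begin{aligned}
\frac Xp\,\frac{\partial S_i}{\partial y_i}
&=\frac qp X\Big(1-\frac{\alpha y_i}{Y}\Big)-(X-\alpha x_i)\\
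&=H\Big(1-\frac{\alpha y_i}{Y}\Big)-(1-\alpha B_i)
\;=\;\alpha H\Big(g_i(Y)-\frac{y_i}{Y}\Big).
\end{aligned}\tag{4}
$$
Since $H>0$, the derivative has the sign of $g_i(Y)-y_i/Y$.

The ratio $q/p=\big(\tfrac{1-\theta}{\theta}\cdot\tfrac{1-Y}{Y}\big)^\alpha$ decreases strictly from $\infty$ and equals $1$ at $Y^*$. On $(0,Y^*]$, both $X$ and $q/p-1$ are thus nonnegative and strictly decreasing, so $H$ decreases strictly from $\infty$ to $1$. For $Y>Y^*$ we have $H<1$. As $1-\alpha B_i>0$, it follows that:

- on $(0,Y^*]$, the function $g_i$ decreases strictly from $1/\alpha$ to $B_i$;
- on $(Y^*,\bar Y]$, we have $g_i<B_i$.

**Step 3: Every equilibrium has $X\ge\theta$.** Consider a profile with $Y>Y^*$. The shares $y_i/Y$ and the holdings $B_i$ both sum to one, so some SP has $y_i/Y\ge B_i>0$. Lowering $y_i$ slightly is feasible and raises this SP's revenue, by (4) if $Y\le\bar Y$ and by Step 1 if $Y>\bar Y$. Hence every equilibrium has $Y\le Y^*$, that is, $X\ge\theta$.

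**Step 4: Existence and uniqueness.** On $(0,Y^*]$ we have $g_i>0$, so by (4) the first-order condition of SP $i$ on $[0,m_i]$ is
$$y_i=\min\{m_i,\;Yg_i(Y)\}. \tag{5}$$
Through (5), equilibria therefore correspond one-to-one to the solutions $Y\in(0,Y^*]$ of
$$F(Y):=\sum_i\min\Big\{\frac{m_i}{Y},\;g_i(Y)\Big\}=1. \tag{6}$$
Terms with $m_i=0$ vanish. Every other term is continuous and strictly decreasing, and tends to $1/\alpha>1$ as $Y\to0$. Also $F(Y^*)\le\sum_iB_i=1$. Hence (6) has exactly one solution.

Without constraints, $m_i=B_i$ and so $F(Y^*)=1$. The solution is then $Y^*$, and (5) gives $y_i=(1-\theta)B_i$ and $x_i=\theta B_i$. ∎

## Appendix B: Proof of Proposition 1

If every $m_i$ is zero, then $X$ takes its largest possible value $1$, and every constraint is violated and met with equality. So assume that some $m_i>0$.

Raising $B_{i,S}^0$ lowers $m_i$, which cannot raise $F$ at any point. The solution of (6) therefore cannot increase, which proves part 1.

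Next, $F(Y^*)=\sum_i\min\{m_i/Y^*,B_i\}$ equals $1$ exactly when $m_i\ge B_iY^*$ for all $i$, that is, when no constraint is violated. In that case (5) gives part 2.

Otherwise the equilibrium has $Y<Y^*$. Choose $i$ with $y_i/Y\le B_i$. Since $B_i<g_i(Y)$, equation (5) forces $y_i=m_i$. Then $m_i\le B_iY<B_iY^*$, so this SP's constraint is violated. This proves part 3. ∎

## Appendix C: Proof of Corollary 1

A user who receives rate $r$ pays $r^{1-\alpha}=(1-\alpha)u(r)$, so welfare is proportional to total revenue. Service is separate at equilibrium, and by (1) total revenue is
$$W(Y)=\theta^\alpha(1-Y)^{1-\alpha}+(1-\theta)^\alpha Y^{1-\alpha}.$$
On $(0,Y^*)$ we have $W'=(1-\alpha)(q-p)>0$. Thus $W$ increases strictly from $W(0)=\theta^\alpha$ to $W(Y^*)=1$, which gives both bounds. By Proposition 1, $Y=Y^*$ exactly when no constraint is violated. By Step 1 of Appendix A, $Y=0$ exactly when every $m_i$ is zero. ∎
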